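\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Holder}{H\"older}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}

\title{On the Training Time of Multiset and Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expressivity theorems for multiset and graph neural networks say that separating weights exist. They do not say that training finds them. Davidson and Dym measured separation at random initialization by a lower-\Holder{} exponent in expectation, and conjectured that a poor initial separation is hard to repair by training.

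We prove a sharp form of this conjecture for networks with the usual analytic activations. If the embeddings of two inputs are at expected distance $\delta$ at initialization, then gradient flow needs time $1/\delta$, up to logarithms, to fit opposite labels. With a two-layer linear head this time also suffices. The \Holder{} exponent is therefore exactly the exponent of the training time. The lower bound extends to gradient descent and to datasets of any size. We then construct unlabeled $n$-node graphs which a $K$-layer $\tanh$ Message Passing Neural Network (MPNN) of width one fits with weights of size $O(n)$, but on which gradient descent needs $n^{2^{K-1}}$ steps. This can be doubly exponential in $n$. In contrast, gradient flow on a sort-based MPNN fits every unlabeled pair separated by $K$ Weisfeiler--Leman iterations in time $n^{O(K)}$. Finally, we show that the $1/\delta$ lower bound fails for ReLU.
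\end{abstract}

\section{Introduction}

Networks for multisets and graphs are commonly compared by the inputs they can separate. Summation can encode multisets injectively \citep{zaheer}, and MPNNs built from such encodings match the Weisfeiler--Leman (WL) test \citep{xu,morris19}. With an analytic non-polynomial activation and discrete node labels, width one and almost any weights are enough \citep{amir,bravo}. Much less is known about how much of this power training can reach. Relating expressivity to optimization is one of the challenges posed by \citet{morris24}.

\citet{dd} refined separation into a quantitative notion. For an embedding $f(x;w)$ with random weights $w$, let
\begin{equation}\label{eq:delta}
\delta(x,x')=\left(\EE_w\|f(x;w)-f(x';w)\|^2\right)^{1/2}.
\end{equation}
They call $f$ \emph{$\alpha$ lower-\Holder{} in expectation} if $\delta(x,x')\ge c\,d_\X(x,x')^\alpha$ for some $c>0$ and all inputs, where $d_\X$ is a Wasserstein distance or the Tree Mover's Distance (TMD) of \citet{tmd}. They showed that $\alpha\ge n$ for smooth sums over $n$ elements, that $\alpha\ge 2^{K+1}$ for smooth MPNNs of depth $K$, and that $\alpha=1$ for their SortMPNN.

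This exponent describes an untrained network. Its relevance to learning rests on a conjecture \citep[Section 2.1]{dd}, supported there by experiments: training will have difficulty overcoming a bad separation at initialization. The conjecture is not automatic. An expectation can be tiny although some weights separate well, and training is a search for such weights. We will see that ReLU networks can indeed find them.

\paragraph{Main results: general models}
For analytic models we prove the conjecture and determine the rate. The time $T$ that gradient flow takes to fit a pair with opposite labels, with all layers trained and a two-layer linear head, satisfies
\[
\frac{c}{\delta(x,x')}\ \le\ T\ \le\ \frac{C}{\delta(x,x')}\log\frac{1}{\delta(x,x')}
\]
with probability as close to one as we wish, uniformly over all pairs with small $\delta$ (Theorem~\ref{thm:law}). Thus the best lower-\Holder{} exponent in expectation \emph{equals} the exponent of the worst-case training time. No large width is assumed. Up to logarithms, the lower bound holds for every MLP head, every bounded initialization and every balanced dataset, and also for gradient descent (Theorem~\ref{thm:lower}). It is false for ReLU sums (Proposition~\ref{prop:relu}).

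\paragraph{Main results: MPNNs}
One might hope that slow training only affects graphs with nearly equal real features. We show that it occurs with no features at all. There are unlabeled $n$-node graphs, separated by $K$ WL iterations, on which a smooth sum-based MPNN of depth $K$ needs $n^{2^{K-1}}$ gradient steps. For $\tanh$, a network of width one with weights $O(n)$ fits the same graphs exactly. The depth may be linear in $n$, and then the time is $2^{2^{\Omega(n)}}$. For gradient flow with a zero-initialized last layer, this doubly exponential bound persists up to width $\exp(n^{1/5})$ (Theorem~\ref{thm:graphs}). SortMPNN fits \emph{every} unlabeled pair separated by $K$ iterations in time $n^{O(K)}$ (Theorem~\ref{thm:sort}). So two architectures that can both represent the solution differ exponentially in the time they take to find it. Table~\ref{tab:summary} collects these bounds.

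\begin{table}[h]
\centering
\caption{Worst-case time to fit a pair, for inputs at distance $\epsilon$ (top) and for unlabeled $n$-node graphs at fixed width (bottom). The exponents of the named models are from \citet{dd}.}
\label{tab:summary}
\medskip
\begin{tabular}{lcc}
\toprule
Model & \Holder{} exponent & Training time\\
\midrule
any analytic model & $\alpha$ & exponent exactly $\alpha$\\
smooth sum & $\ge n$ & $\Omega(\epsilon^{-n})$\\
SmoothMPNN & $\ge 2^{K+1}$ & $\Omega(\epsilon^{-2^{K+1}})$\\
SortMPNN & $1$ & $O(\epsilon^{-1}\log(1/\epsilon))$\\
\midrule
SmoothMPNN & & $\ge n^{2^{K-1}}$\\
SortMPNN & & $\le n^{O(K)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation} $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_{\mathrm{op}}$ is the operator norm. Activations act coordinatewise. The positive constants $c,C$ may change from line to line.

\section{General framework}\label{sec:framework}

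\subsection{Analytic models}
\textbf{Standing assumptions:} $\X$ is the space of multisets with at most $n$ elements, or of graphs with at most $n$ nodes, with features in a compact set $\Omega\subseteq\RR^d$. It carries a bounded pseudo-metric $d_\X$. A \emph{model} is a map $f:\X\times\RR^P\to\RR^W$ which is locally Lipschitz in the weights. Unless stated otherwise, the initial weights have a distribution $\mu$ with a density and finite moments of all orders, such as a Gaussian or the uniform distribution on a box. We define $\delta$ by \eqref{eq:delta} with $w\sim\mu$.

\begin{definition}\label{def:analytic}
A model is \emph{analytic} if, for each fixed multiset size or graph topology,
\begin{enumerate}
\item it is the restriction of a real-analytic function of all real features and weights, and
\item on each compact set of features, each partial derivative with respect to the features, of any order $\ge0$, is bounded by a polynomial in $\|w\|$.
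\end{enumerate}
\end{definition}

This covers any network composed of affine layers, sums, means, softmax attention, and the activations $\tanh$, sigmoid, softplus, GELU, SiLU or sine.

\subsection{Training}
A classifier is a model followed by a \emph{head},
\[
F(x;\theta)=v\cdot\psi(f(x;w);\xi),\qquad \theta=(w,\xi,v).
\]
Here $\psi$ is an MLP with weights $\xi$ and Lipschitz, piecewise analytic activations, and may be the identity. The head has an \emph{output bias} if a constant coordinate $1$ is appended to $\psi$. For upper bounds we use the \emph{two-layer head}
\begin{equation}\label{eq:head}
F(x;\theta)=v^TU\phi(x;w),\qquad \phi=(f,1),\quad U\in\RR^{(W+1)\times(W+1)},
\end{equation}
always initialized with $U_0$ orthogonal and $v_0=0$. Two consecutive linear layers arise whenever a readout that ends in a linear layer feeds a linear classifier.

A balanced dataset is a list of pairs $S=(x_i,x_i')_{i=1}^J$, where $x_i$ has label $1$ and $x_i'$ has label $-1$. Any pairing of the two classes may be used. We set
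\[
\delta(S)=\frac1J\sum_i\delta(x_i,x_i'),\qquad
L(\theta)=\frac1{2J}\sum_i\Big[(F(x_i;\theta)-1)^2+(F(x_i';\theta)+1)^2\Big].
\]
The zero classifier has loss $1$. All parameters are trained, by one of two methods.

\emph{Gradient flow} is a locally absolutely continuous curve with $\dot\theta\in-\partial L(\theta)$ and $\frac{d}{dt}L=-\|\dot\theta\|^2$ for almost every $t$. Here $\partial L$ is the Clarke subdifferential, which is the gradient when $L$ is smooth. For the locally Lipschitz, piecewise analytic networks that we consider, the second condition follows from the first \citep{davis}.

\emph{Gradient descent} is $\theta_{k+1}=\theta_k-\eta_kg_k$ with $g_k\in\partial L(\theta_k)$, for any step sizes $\eta_k\in(0,1]$ that satisfy the usual descent condition $L(\theta_{k+1})\le L(\theta_k)-\frac{\eta_k}{2}\|g_k\|^2$. The elapsed time is $\sum_k\eta_k$, so a lower bound on time is also a lower bound on the number of steps.

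\begin{definition}
The \emph{training time} $T$ is the first time at which $L\le 1/2$, or $\infty$ if there is none.
\end{definition}

\section{Training time and \Holder{} stability}\label{sec:law}

\subsection{Poor separation makes training slow}
We first show that in an analytic model, the expected separation of a pair controls its separation under \emph{all} weights. This includes weights far outside the support of $\mu$.

\begin{theorem}\label{thm:amp}
Let $f$ be an analytic model. There are $C,q$ such that
\[
\|f(x;w)-f(x';w)\|\le C(1+\|w\|)^q\,\delta(x,x')\qquad\text{for all }x,x'\in\X,\ w\in\RR^P.
\]
Moreover, for each $\eta>0$ there is $c_\eta>0$ such that for all $x,x'\in\X$,
\[
\mu\{w:\ \|f(x;w)-f(x';w)\|\ge c_\eta\,\delta(x,x')\}\ge1-\eta.
\]
\end{theorem}

\paragraph{Proof idea.} The point is that the constants stay bounded as the pair degenerates. View the differences $f(x;w)-f(x';w)$ as functions of the pair, one for each $w$. They generate a finitely generated ideal. After resolving its singularities, all of them become multiples of one monomial, and the quotients form a compact family of nonzero analytic functions of $w$. The proof is in Appendix~\ref{app:amp}.

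\medskip
In particular, changing $\mu$ changes $\delta$ by a bounded factor only, so the exponent is a property of the architecture. The theorem also shows that a poorly separated pair can only be fitted with large weights. We next bound the time it takes to reach them.

\begin{theorem}\label{thm:lower}
Fix an analytic model, a head and $R_0>0$. There are $c,q,\delta_0>0$ such that for every dataset $S$, of any size, with $0<\delta(S)\le\delta_0$, and every initialization with $\|\theta_0\|\le R_0$, gradient flow and gradient descent satisfy
\[
T\ \ge\ \frac{c}{\delta(S)\,\log^q(1/\delta(S))}.
\]
The logarithm can be dropped if $v_0=0$, or if $S$ is a single pair and the head has an output bias.
\end{theorem}

\paragraph{Proof idea.} Convexity in the last layer implies that the loss falls to about $1$ along a path of logarithmic length, however ill-conditioned the dataset is. By Theorem~\ref{thm:amp}, only about $\delta(S)$ of further decrease is available nearby. A gradient flow which loses $\gamma$ in time $t$ travels at most $\sqrt{\gamma t}$, so it cannot leave this region before time about $1/\delta(S)$. See Appendix~\ref{app:lower}.

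\subsection{Good separation makes training fast}
The converse is deterministic and does not need analyticity.

\begin{theorem}\label{thm:upper}
Train any model with the two-layer head by gradient flow on a pair $(x,x')$. Suppose that on the unit ball around $w_0$, the maps $\phi(x;\cdot)$ and $\phi(x';\cdot)$ are $M$-Lipschitz and have norm at most $M$. If
\[
\kappa:=\frac{\|f(x;w_0)-f(x';w_0)\|}{16M}>0,
\]
then $T\le C\kappa^{-1}\log(1/\kappa)$, where $C$ is an absolute constant.
\end{theorem}

\paragraph{Proof idea.} The weights $w$ may travel far, so we do not linearize the network. We show instead that the ratio of the gain $1-L$ to the norm of the effective classifier $U^Tv$ stays above a constant multiple of $\kappa$, whatever $w$ does. This forces the gain to grow exponentially at a rate of order $\kappa$. See Appendix~\ref{app:upper}.

\subsection{The two exponents coincide}

\begin{theorem}\label{thm:law}
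Train an analytic model with the two-layer head by gradient flow, with $w_0\sim\mu$.
\begin{enumerate}
\item For every $\eta>0$ there are $c,C,\delta_0>0$ such that each pair with $0<\delta=\delta(x,x')\le\delta_0$ satisfies, with probability at least $1-\eta$,
\[
c\,\delta^{-1}\le T\le C\,\delta^{-1}\log(1/\delta).
\]
If $\delta>\delta_0$ then $T\le C$ with this probability, and if $\delta=0$ then $T=\infty$.
\item The following two sets have the same infimum, which may be infinite:
\begin{itemize}
\item the $\alpha>0$ for which $f$ is $\alpha$ lower-\Holder{} in expectation;
\item the $\alpha>0$ for which, for some $C$, every pair with $d_\X(x,x')>0$ satisfies $T\le C\,d_\X(x,x')^{-\alpha}$ with probability at least $1/2$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $R_0$ so that $\|\theta_0\|\le R_0$ with probability at least $1-\eta/2$. On this event Theorem~\ref{thm:lower} gives the lower bound, and by compactness the constant $M$ of Theorem~\ref{thm:upper} can be chosen independently of the pair. By Theorem~\ref{thm:amp}, $\kappa\ge c\delta$ except with probability $\eta/2$. This gives both upper bounds. If $\delta=0$, then no weights separate the pair, again by Theorem~\ref{thm:amp}.

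For the second claim take $\eta=1/4$. If $\delta\ge c\,d_\X^\alpha$, the upper bounds put every $\alpha'>\alpha$ in the second set. Conversely, let $\alpha$ be in the second set, and take a pair with $d_\X>0$. Then $\delta>0$. If $\delta\le\delta_0$, the events $T\ge c/\delta$ and $T\le Cd_\X^{-\alpha}$ intersect, so $\delta\ge(c/C)d_\X^\alpha$. If $\delta>\delta_0$, such an inequality holds because $d_\X$ is bounded.
\end{proof}

The Taylor estimates behind Theorems 3.3 and 4.2 of \citet{dd} are uniform over bounded sets of weights. They give $\delta=O(\epsilon^n)$ for multisets with $n-1$ equal moments scaled by $\epsilon$, and $\delta=O(\epsilon^{2^{K+1}})$ for the $\epsilon$-trees of that paper. For SortMPNN, with the assumptions and initialization used there, their Theorems 4.1 and 4.3 bound the separation by $C\cdot\mathrm{TMD}$ from above, and its root mean square by $c\cdot\mathrm{TMD}$ from below. So the separation is of order $\mathrm{TMD}$ with probability bounded away from zero, and on this event Theorem~\ref{thm:upper} applies. This gives the top part of Table~\ref{tab:summary}.

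\subsection{ReLU summation}
For ReLU, training can create a separation that the expectation does not see. We show this on a version of the $\pm\epsilon$ example of \citet{dd}.

\begin{proposition}\label{prop:relu}
Let $F(X)=v\sum_{x\in X}\relu(ax-b)+u$, with $a,b,v,u$ initialized as independent standard Gaussians. Consider the pair $\lms-\epsilon,\epsilon\rms$, $\lms0,0\rms$ as $\epsilon\to0$. It is separated at initialization with probability $O(\epsilon)$, and $\delta=\Theta(\epsilon^{3/2})$. Nevertheless, with probability bounded below independently of $\epsilon$, gradient flow has $T=O(\epsilon^{-1}\log(1/\epsilon))$.
\end{proposition}

The early phase of training moves the kink of the ReLU across the data, and the labels then hold it there. See Appendix~\ref{app:relu}.

\section{MPNN training time}\label{sec:mpnn}

So far $n$ and the architecture were fixed. We now let them grow, and consider unlabeled graphs. Following \citet{dd}, an MPNN of depth $K$ and width $W$ starts from $x_u^{(0)}=1$ and computes
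\[
x_u^{(k)}=A_kx_u^{(k-1)}+B_k\,\mathrm{agg}_k\lms x_{u'}^{(k-1)}:u'\in\mathcal N_u\rms\in\RR^W,\qquad
f(G;w)=\mathrm{agg}_{K+1}\lms x_u^{(K)}:u\in V\rms.
\]
In SmoothMPNN, $\mathrm{agg}_k(X)=\sum_{x\in X}\sigma(C_kx-b_k)$. In SortMPNN, the multiset $X$ is padded to $n$ elements with a vector $z_k$, and coordinate $i$ of $\mathrm{agg}_k(X)$ is $b_{k,i}\cdot\mathrm{sort}\big((a_{k,i}\cdot x)_{x\in X}\big)$.

\subsection{Smooth summation}
We assume that $\sigma$ is analytic and that, for some $C_\sigma\ge1$,
\begin{equation}\label{eq:sigma}
(1+t^2)|\sigma''(t)|\le C_\sigma,\qquad|\sigma'''(t)|\le C_\sigma\qquad(t\in\RR).
\end{equation}
This holds for $\tanh$, sigmoid, softplus, GELU and SiLU, and it implies that $\sigma$ is Lipschitz. The constants in the next theorem depend only on $\sigma$.

\begin{theorem}\label{thm:graphs}
For all large $n$ and all $2\le K\le n/16$ there are unlabeled $n$-node graphs $G,H$, separated by $K$ WL iterations, for which SmoothMPNN of depth $K$ has the following properties.
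\begin{enumerate}
\item \textbf{A small solution exists.} If $\sigma$ is bounded and non-constant, then some network of width one, with an affine head and all parameters $O(n)$, has loss zero on $(G,H)$.
\item \textbf{Training is slow.} Let $W\le n$, and let the head be a ReLU MLP with at most three layers and an output bias. Take any initialization in which all weight matrices and bias vectors have operator norm at most $n^{1/20}$, and $L(\theta_0)\le\exp(n^{1/20})$. Then gradient flow and gradient descent satisfy
\[
T\ge n^{2^{K-1}}.
\]
\item \textbf{Large width does not remove the obstruction.} Let $W\le\exp(n^{1/5})$ and use the two-layer head. Draw the matrix entries of the MPNN from $N(0,1/\text{fan-in})$ and its biases from $N(0,1)$, independently. With probability at least $1-1/n$, gradient flow satisfies
\[
T\ge(nW)^{-CK}\,n^{2^{K-1}}.
\]
\end{enumerate}
\end{theorem}

For bounded $\sigma$, the condition on $L(\theta_0)$ follows from the other assumptions. For $K=\lfloor n/16\rfloor$, both lower bounds are $2^{2^{\Omega(n)}}$.

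\paragraph{Proof idea.} As in the $\epsilon$-trees of \citet{dd}, each level of the graph forces the network to take a second difference, which squares the signal. We make two changes. The tree is folded into a layered graph with eight nodes per level. The features $\pm\epsilon$ are replaced by nodes of degrees $N-1,N,N+1$, where $N$ is of order $n$. On these degrees, a neuron with moderate bias either varies slowly or is far out in an almost affine tail of $\sigma$. In both cases its second difference is of order at most $N^{-2}$, up to powers of the weights. See Appendix~\ref{app:graphs}.

\subsection{Sorting}

\begin{theorem}\label{thm:sort}
Let $n\ge2$, $1\le K\le n$, $W\ge1$ and $0<\eta<1$. Draw all parameters of SortMPNN, including the padding vectors, independently and uniformly from $[-1,1]$, and use the two-layer head. For every pair of unlabeled graphs with at most $n$ nodes that is separated by $K$ WL iterations, gradient flow satisfies
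\[
T\le(nW/\eta)^{CK}
\]
with probability at least $1-\eta$, where $C$ is an absolute constant.
\end{theorem}

A sorting layer loses only a polynomial factor of the signal, so Theorem~\ref{thm:upper} applies with $\kappa\ge(nW/\eta)^{-O(K)}$. See Appendix~\ref{app:sort}.

\section{Related work}

\paragraph{Separation quality} Bi-Lipschitz embeddings based on sorting were studied by \citet{balan} for multisets and by \citet{fsw} for graphs. \citet{amir} showed that sums of differentiable features are never bi-Lipschitz, and \citet{bravo} measured the numerical precision that narrow analytic MPNNs need. These works, like \citet{dd}, prove no bounds on training time.

\paragraph{Optimization} Convergence is known for linearized GNNs \citep{xu21}, and infinitely wide GNNs can be analyzed as kernel methods \citep{gntk}. Among lower bounds, the closest in spirit is that of \citet{abbe}. They show that noisy gradient descent on fully connected networks needs an initial alignment with a Boolean target. Their proof, like those of \citet{failures}, averages over a large family of targets. Our bounds hold for one fixed dataset, even of two points, with exact gradients. Theorem~\ref{thm:law} gives the \Holder{} exponent a role similar to that of the information exponent of \citet{benarous}.

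\paragraph{Techniques} Factoring out a common monomial after resolution of singularities is central to singular learning theory \citep{watanabe}, where it is done in the weights. We do it in the data. Ideals of coefficients were used to prove uniform inequalities for analytic families by \citet{yomdin}. Deducing slow motion from a small energy budget goes back to \citet{bronsard}; see also \citet{otto}. Theorem~\ref{thm:upper} adapts the normalized margin argument of \citet{lyu} to the square loss, and uses the conservation law for linear layers \citep{du}.

\section{Summary and Limitations}

For analytic models, expected separation at initialization determines the time needed to fit a pair. This proves the conjecture of \citet{dd} for these models. On unlabeled graphs, gradient descent can need doubly exponential time to reach the WL power of smooth sum-based MPNNs, and sorting gives an exponential improvement for gradient flow.

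Our upper bounds concern a single pair, the head \eqref{eq:head}, and continuous time. Our lower bounds concern full-batch methods. They do not cover stochastic or adaptive methods, such as the AdamW optimizer used in the experiments of \citet{dd}. They bound the loss and the gap between the outputs, and do not exclude correct signs with a tiny margin. The constants in Theorem~\ref{thm:amp} are not explicit. That theorem also needs $\mu$ to have a density, whereas \citet{dd} draw weight vectors from spheres. The graphs of Theorem~\ref{thm:graphs} depend on the depth of the network. The training time of deep ReLU MPNNs remains open.

\appendix

\section{Proof of Theorem \ref{thm:amp}}\label{app:amp}

We use two classical results.
\begin{itemize}
\item The ring of functions that are real-analytic on a neighborhood of a closed cube in $\RR^D$, taken as germs along the cube, is Noetherian \citep{frisch}.
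\item Hironaka's theorem, in the form of \citet[Corollary 4.9]{bm}. Let $Q\not\equiv0$ be real-analytic on a connected open set $O\subseteq\RR^D$. Then there is a proper surjective analytic map $\pi$ from a $D$-dimensional analytic manifold onto $O$ such that, in suitable coordinates centered at any given point, $Q\circ\pi$ is a monomial times a nowhere vanishing analytic function.
\end{itemize}

There are finitely many sizes or topologies, so we may fix those of $x$ and $x'$. Let $z\in\RR^D$ list the features of both inputs. It ranges over a compact set $Z$, contained in the interior $O$ of some closed cube $Z'$. Write $h(z;w)=f(x;w)-f(x';w)$.

The coordinates of the functions $h(\cdot;w)$, for $w\in\RR^P$, generate an ideal in the ring attached to $Z'$. This ideal is already generated by the coordinates of finitely many functions $h(\cdot;w_1),\dots,h(\cdot;w_l)$. Put $Q=\sum_j\|h(\cdot;w_j)\|^2$. Then for each $w$ there is a constant $C_w$ with
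\begin{equation}\label{eq:ideal}
\|h(z;w)\|\le C_w\sqrt{Q(z)}\qquad(z\in Z').
\end{equation}
If $Q\equiv0$ there is nothing to prove. Otherwise take $\pi$ as above. The compact set $\pi^{-1}(Z)$ is covered by finitely many coordinate cubes $[-1,1]^D$ on which
\[
Q(\pi(u))=e(u)\,u^{2a},\qquad e>0,
\]
for a multi-index $a$. The exponents are even because $Q\ge0$. It suffices to prove the theorem for $z=\pi(u)$ with $u$ in one such cube.

Let $\tilde h(u;w)=h(\pi(u);w)$. By \eqref{eq:ideal}, $\|\tilde h(u;w)\|\le C_w'|u^a|$. Hence $\partial_{u_i}^k\tilde h$ vanishes on $\{u_i=0\}$ for $k<a_i$. Taylor's formula with integral remainder, applied to each variable in turn, gives
\[
\tilde h(u;w)=u^a\,\Gamma(u;w),\qquad
\Gamma(u;w)=\int_{[0,1]^D}(\partial_u^a\tilde h)(t_1u_1,\dots,t_Du_D;w)\,d\nu(t),
\]
where $\nu$ is a fixed positive measure of mass at most one. So $\Gamma$ is continuous, and it is analytic in $w$. By the chain rule and Definition~\ref{def:analytic},
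\begin{equation}\label{eq:Gup}
\|\Gamma(u;w)\|\le C(1+\|w\|)^q\qquad\text{for all }u,w.
\end{equation}

By continuity, $\sum_j\|\Gamma(u;w_j)\|^2=e(u)>0$ for every $u$, including those with $u^a=0$. Thus $\Gamma(u;\cdot)$ is never identically zero. Being analytic, it vanishes only on a Lebesgue null set, which is also $\mu$-null. We claim that for each $\eta>0$ there is $c'_\eta>0$ with
\begin{equation}\label{eq:Glow}
\mu\{w:\|\Gamma(u;w)\|\ge c_\eta'\}\ge1-\eta\qquad\text{for all }u\in[-1,1]^D.
\end{equation}
If not, there are $u_k\to u$ and $c_k\to0$ such that each set $\{w:\|\Gamma(u_k;w)\|<c_k\}$ has measure greater than $\eta$. The weights lying in infinitely many of these sets have measure at least $\eta$, and $\Gamma(u;\cdot)$ vanishes on them. This is a contradiction.

By \eqref{eq:Gup}, \eqref{eq:Glow} and the finite moments of $\mu$, we have $c|u^a|\le\delta(\pi(u))\le C|u^a|$. Multiplying the inequalities for $\|\Gamma\|$ in \eqref{eq:Gup} and \eqref{eq:Glow} by $|u^a|$ now gives both claims. \qed

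\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For a pair, write $F(x)=s+m$ and $F(x')=s-m$. Its loss is
\begin{equation}\label{eq:sm}
s^2+(1-m)^2\ \ge\ 1-|F(x)-F(x')|.
\end{equation}
The next lemma holds for every model and head.

\begin{lemma}\label{lem:confine}
There is an absolute constant $C_0$ with the following property. Let $0<\gamma<1/2$. Put $\tau=1$ if $v_0=0$, or if $S$ is a single pair and the head has an output bias. Otherwise put $\tau=\gamma$. Suppose that
\[
\frac1J\sum_i|F(x_i;\theta)-F(x_i';\theta)|\le\gamma
\quad\text{whenever}\quad
\|\theta-\theta_0\|\le r:=C_0(1+\|v_0\|)\log\Big(2+\frac{L(\theta_0)}{\tau}\Big).
\]
Then gradient flow and gradient descent stay in this ball up to time $1/\gamma$, and $T\ge1/\gamma$.
\end{lemma}

\begin{proof}
Let $\ell=L-1\ge-1$. By \eqref{eq:sm}, $\ell\ge-\gamma>-1/2$ in the ball, so the second claim follows from the first.

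We begin with gradient descent. The step lengths $\lambda_k=\eta_k\|g_k\|$ satisfy
\begin{equation}\label{eq:steps}
\lambda_k\|g_k\|\le2(\ell_k-\ell_{k+1}),\qquad\lambda_k^2\le2\eta_k(\ell_k-\ell_{k+1}).
\end{equation}
In particular, $\lambda_k\le2$ once $\ell_k\le1$.

\textbf{Stage 1: until $\ell\le\tau$.} The loss is convex in $v$ and equals $1$ at $v=0$, so $v\cdot\nabla_vL\ge\ell$. Since $\nabla_vL$ is continuous in $\theta$, it is the $v$-component of every element of $\partial L$. By \eqref{eq:steps},
\[
\|v_{k+1}\|^2\le\|v_k\|^2-2\eta_k\ell_k+\lambda_k^2\le\|v_k\|^2-2\eta_k\ell_{k+1}.
\]
So while $\ell_k>0$ we have $\|v_k\|\le\|v_0\|$, and hence $\|v_0\|\,\|g_k\|\ge\ell_k$. This gives
\[
\lambda_k\le2\|v_0\|\,\frac{\ell_k-\ell_{k+1}}{\ell_k},
\]
which is at most $2\|v_0\|\log(\ell_k/\ell_{k+1})$ when $\ell_{k+1}>0$. The step that crosses the level $\tau$ has length at most $4\|v_0\|$ if $\ell_k\ge1$, and at most $2$ otherwise. If this stage occurs, its length is therefore at most $2\|v_0\|\log(\ell_0/\tau)+4\|v_0\|+2$.

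\textbf{Stage 2: until $\ell\le2\gamma$.} This stage is empty if $\tau=\gamma$. It is also empty if $v_0=0$, since then $\ell_0=0$. In the remaining case there is a single pair and an output bias. At points of the ball with $\ell>2\gamma$ we have $|m|\le\gamma/2$, so $s^2=\ell+2m-m^2\ge\ell/4$. The derivative of $L$ in the output bias is $2s$, so $\|g_k\|\ge\sqrt{\ell_k}$. By \eqref{eq:steps}, every step of this stage but the last has $\lambda_k\le4(\sqrt{\ell_k}-\sqrt{\ell_{k+1}})$. As long as it remains in the ball, this stage has length at most $4+2$.

\textbf{Stage 3.} From now on, $\ell$ can decrease by at most $3\gamma$ inside the ball. By \eqref{eq:steps} and Cauchy--Schwarz, a part of the trajectory that lasts time at most $1/\gamma$ and ends in the ball has length at most $\sqrt6$.

Choose $C_0$ so that $r$ exceeds the sum of these three lengths by at least $2$. Steps in Stages 2 and 3 have length at most $2$, so there can be no first exit from the ball by time $1/\gamma$.

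For gradient flow, arc length is $-d\ell/\|\dot\theta\|$. In Stage 1 we have $\frac d{dt}\|v\|^2\le-2\ell<0$, so $\|v_0\|\,\|\dot\theta\|\ge\ell$, and the length is at most $\|v_0\|\log(\ell_0/\tau)$. In Stage 2 we have $\|\dot\theta\|\ge\sqrt\ell$, and the length is at most $2$. In Stage 3 the length is at most $(t\int\|\dot\theta\|^2)^{1/2}\le\sqrt3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\delta=\delta(S)$. The head is Lipschitz in its input, with a constant that is polynomial in $\|\theta\|$. By Theorem~\ref{thm:amp}, there are $C,q$, independent of $S$, with
\[
\frac1J\sum_i|F(x_i;\theta)-F(x_i';\theta)|\le C(1+\|\theta\|)^q\,\delta.
\]
By compactness, $L(\theta_0)$ is bounded independently of $S$. So for small $\delta$ and every $\gamma\in[\delta,1/2)$, the radius in Lemma~\ref{lem:confine} is at most $C_1\log(1/\delta)$. The lemma therefore applies with $\gamma=C_2\delta\log^q(1/\delta)$, for a large constant $C_2$ and all small $\delta$. When $\tau=1$ the radius is bounded, and $\gamma=C_2\delta$ suffices.
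\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Throughout, $t<T$, so the gain $g=1-L$ is nondecreasing and lies in $[0,1/2]$. Put
\[
\bar\phi=\tfrac12\big(\phi(x;w)+\phi(x';w)\big),\quad
\Delta=\tfrac12\big(\phi(x;w)-\phi(x';w)\big),\quad
\beta=U^Tv,\quad\rho=\|v\|.
\]
Then $s=\beta\cdot\bar\phi$, $m=\beta\cdot\Delta$ and $g=2m-m^2-s^2$. In particular, $s^2\le1$ and $m\ge g/2$. Define
\[
\zeta=-\nabla_\beta L=2(1-m)\Delta-2s\bar\phi,\qquad
E=\beta\cdot\zeta=2m(1-m)-2s^2=g-m^2-s^2.
\]
The last coordinate of $\zeta$ is $-2s$, so $\|\zeta\|\ge2|s|$.

The head evolves by $\dot v=U\zeta$ and $\dot U=v\zeta^T$. Hence $UU^T-vv^T$ is constant, and $UU^T=I+vv^T$. It follows that $\|U\zeta\|\ge\|\zeta\|$ and $\|\beta\|^2=\rho^2(1+\rho^2)$.

\textbf{Step 1: the start.} Note that $M\ge1$ and $\kappa\le1/8$. While the trajectory has length at most $4\kappa$, we have $\|\Delta\|\ge8M\kappa-4M\kappa=4M\kappa$. Also
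\[
2|1-m|\,\|\Delta\|\le\|\zeta\|+2|s|M\le2M\|\zeta\|.
\]
Since $L\ge1/2$, we get $\|\dot\theta\|\ge\|\zeta\|\ge4\kappa\max(|1-m|,|s|)\ge2\kappa$. So either $T\le2$ and we are done, or the length reaches $4\kappa$ at a time $t_0\le2$. At that time $g=\int\|\dot\theta\|^2\ge8\kappa^2$ and $\|\beta\|\le2\rho\le8\kappa$. In particular,
\begin{equation}\label{eq:start}
g(t_0)\ge\kappa^2,\qquad g(t_0)/\|\beta(t_0)\|\ge\kappa.
\end{equation}
From now on $g>0$, and so $\rho>0$.

\textbf{Step 2: differential inequalities.} Let $\omega=\rho^{-2}+(1+\rho^2)^{-1}$, so that $2/\|\beta\|\le\omega\le2/\rho^2$. Since $\rho\dot\rho=E$, we have $\frac d{dt}\log\|\beta\|=\omega E$. Next,
\[
\dot g=\|\dot\theta\|^2\ge\|U\zeta\|^2+\rho^2\|\zeta\|^2.
\]
Using $|E|\le\rho\|U\zeta\|$ and $|E|\le\|\beta\|\,\|\zeta\|$ for the first bound, and $\|U\zeta\|\ge\|\zeta\|\ge2|s|$ for the second,
\begin{equation}\label{eq:gdot}
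\dot g\ge\omega E^2,\qquad\dot g\ge4(1+\rho^2)s^2.
\end{equation}
We also have
\begin{equation}\label{eq:gE}
g\le2|E|+4s^2.
\end{equation}
This is clear if $s^2\ge1/4$. Otherwise $L\ge1/2$ gives $|1-m|\ge1/2$, and so $|E|+2s^2\ge2m|1-m|\ge g/2$.

\textbf{Step 3: the normalized gain stays large.} By \eqref{eq:gdot},
\[
\frac d{dt}\log\frac g{\|\beta\|}\ \ge\ \frac{\omega E^2}{g}-\omega E=-\omega\,\frac Eg\,(m^2+s^2).
\]
This is nonnegative if $E\le0$. If $E>0$, then $E\le g$ and $m<1$. Hence $m\le m(2-m)=g+s^2$ and $m^2\le2g^2+2s^2$. In both cases the derivative is at least $-\omega(2g^2+3s^2)$. By \eqref{eq:gdot} and \eqref{eq:gE},
\[
\omega s^2\le\frac{\dot g}{2\|\beta\|^2},\qquad
\omega g^2\le8\omega E^2+32\,\omega s^2\le\Big(8+\frac{16}{\|\beta\|^2}\Big)\dot g.
\]
Therefore
\begin{equation}\label{eq:ratio}
\frac d{dt}\log\frac g{\|\beta\|}\ \ge\ -\Big(16+\frac{34}{\|\beta\|^2}\Big)\dot g.
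\end{equation}
Suppose that $g/\|\beta\|<\kappa$ at some time $t>t_0$. By \eqref{eq:start}, there is a last time $t_1\in[t_0,t)$ at which this ratio equals $\kappa$. On $[t_1,t]$ we have $\|\beta\|^{-2}\le\kappa^2/g^2$. So the right side of \eqref{eq:ratio} integrates to at least $-8-34\kappa^2/g(t_1)\ge-42$. We conclude that
\[
g/\|\beta\|\ge e^{-42}\kappa\qquad\text{on }[t_0,T).
\]

\textbf{Step 4: exponential growth.} By \eqref{eq:gE}, either $|E|\ge g/4$ or $s^2\ge g/8$. By \eqref{eq:gdot} and Step 3,
\[
\dot g\ \ge\ \min\Big(\frac{g^2}{8\|\beta\|},\frac g2\Big)\ \ge\ c\kappa g
\]
for an absolute constant $c$. Since $g(t_0)\ge\kappa^2$ and $g\le1/2$, we obtain $T\le2+2(c\kappa)^{-1}\log(1/\kappa)$. \qed

\section{Proof of Proposition \ref{prop:relu}}\label{app:relu}

The two ReLU sums differ by $\max(|a|\epsilon-|b|,0)$. This gives the claims about initialization.

Let $a,v>0$, and define $s,m$ as in \eqref{eq:sm}. Direct differentiation gives
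\[
\dot b=\begin{cases}
4vs,& b<-a\epsilon,\\
v(1+3s-m),& -a\epsilon<b<0,\\
-v(1-s-m),& 0<b<a\epsilon,
\end{cases}
\]
with convex combinations on the common boundaries. Fix a small neighborhood of $(a,b,v,u)=(1,0,1,1/4)$. For all small $\epsilon$, the speed in this neighborhood is bounded uniformly in $\epsilon$, and $\dot b\ge1/2$ wherever $b<0$. So there is an open set of initializations, independent of $\epsilon$, from which the flow reaches $b=0$ within time $1$, with $a,v\in[0.9,1.1]$ and $s\in(0,1/3)$.

As long as $0\le s\le1/3$ and $m\le1/2$, the velocities on both sides point strictly towards $b=0$, so $b$ stays zero. On this set $m=av\epsilon/2$ and
\[
\dot a=(1-s-m)\epsilon v,\qquad\dot v=(1-s-m)\epsilon a,\qquad\dot s=\dot m-2s.
\]
Thus $a$ and $v$ increase, $|a-v|$ does not increase, and $a+v$ grows exponentially at rate at least $\epsilon/6$. Moreover,
\[
0\le\dot m\le\epsilon^2\big(av+\tfrac12(a-v)^2\big)\le2\epsilon,
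\]
so $s$ stays in $[0,1/3]$. Hence $m$ reaches $1/2$ in time $O(\epsilon^{-1}\log(1/\epsilon))$. At that time $L\le1/9+1/4<1/2$. \qed

\section{MPNN proofs}

\subsection{Proof of Theorem \ref{thm:graphs}}\label{app:graphs}

\paragraph{The graphs.} Let $N=\lfloor n/8\rfloor-K+4$, so that $N-1\ge n/16$. Both graphs have levels $1,\dots,K$ of eight nodes each. Each of these nodes has a type $+$, $-$ or $0$, which the network does not see.

Each level $j<K$ consists of $p_1,p_2$ of type $+$, of $q_1,q_2$ of type $-$, and of $o_1,\dots,o_4$ of type $0$. In $G$, level $K$ has four nodes of type $+$ and four of type $-$. In $H$, it has eight nodes of type $0$. Level $j+1$ is joined to level $j$ as follows.
\begin{itemize}
\item Each node of type $+$ is joined to $p_1,p_2,q_1,q_2$.
\item Each node of type $-$ is joined to $o_1,o_2,o_3,o_4$.
\item Half of the nodes of type $0$ are joined to $p_1,q_1,o_1,o_2$, and the other half to $p_2,q_2,o_3,o_4$.
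\end{itemize}
In both graphs, every node of a level $j<K$ has exactly four neighbors in level $j+1$. Attach leaves to level $1$ so that its nodes of types $+,0,-$ have degrees $N+1,N,N-1$. This uses $8K+8(N-4)=8\lfloor n/8\rfloor$ nodes. Add isolated nodes to reach $n$.

\paragraph{The features.} For any weights and any $0\le k\le K$:
\begin{enumerate}
\item[(i)] for each $j>k$, all nodes of level $j$, in both graphs, have the same feature after $k$ iterations;
\item[(ii)] each node outside level $K$ has the same feature in $G$ and in $H$ after $k$ iterations.
\end{enumerate}
Both claims follow by induction on $k$. For (i) with $k\ge1$, a node of level $j>k$ has four neighbors in level $j-1$, and four in level $j+1$ if $j<K$. All these levels are constant after $k-1$ iterations. For (ii), the graphs differ only in the edges to level $K$, which is constant after $k-1<K$ iterations.

The same claims hold for WL colors. The three types of level $1$ get distinct colors in the first iteration. Inductively, the three types of level $j$ get distinct colors in iteration $j$. By (ii), the color histograms of $G$ and $H$ differ after $K$ iterations.

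We claim that after $j$ iterations, the nodes of level $j$ of types $+,0,-$ have features $\bar x_j+u_j,\ \bar x_j,\ \bar x_j-u_j$, for some vectors $\bar x_j,u_j$. For $j=1$ this holds with $u_1=B_1\sigma(C_1-b_1)$ and $\bar x_1=A_1+Nu_1$. Given the claim for $j$, define
\[
y_j=C_{j+1}\bar x_j-b_{j+1},\qquad h_j=C_{j+1}u_j,\qquad
D_j=\sigma(y_j+h_j)+\sigma(y_j-h_j)-2\sigma(y_j).
\]
In iteration $j+1$, the nodes of level $j+1$ of types $+,0,-$ receive from level $j$ the sums $4\sigma(y_j)+2D_j$, $4\sigma(y_j)+D_j$ and $4\sigma(y_j)$. By (i), all their other inputs agree. This proves the claim for $j+1$, with $u_{j+1}=B_{j+1}D_j$. Together with (ii), we obtain
\begin{equation}\label{eq:rec}
h_{j+1}=C_{j+2}B_{j+1}D_j,\qquad f(G;w)-f(H;w)=4D_K.
\end{equation}

Coordinatewise,
\begin{equation}\label{eq:chi}
D_j=\chi(y_j,h_j)\,h_j^2,\qquad\chi(y,h)=\int_{-1}^1(1-|t|)\,\sigma''(y+th)\,dt.
\end{equation}
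By \eqref{eq:sigma}, $\chi$ is Lipschitz and $|\chi|\le C_\sigma$.

For $j=1$ there is a further bound. Write $y_1=e+Nh_1$, where $e=C_2A_1-b_2$. Fix a coordinate $i$ and $|t|\le1$, and let $z=e_i+(N+t)h_{1,i}$. Then
\[
(N-1)^2h_{1,i}^2\le(z-e_i)^2\le2(1+z^2)(1+e_i^2).
\]
By \eqref{eq:sigma} and \eqref{eq:chi},
\begin{equation}\label{eq:seed}
|D_{1,i}|\le\frac{2C_\sigma(1+e_i^2)}{(N-1)^2}\le\frac{C(1+e_i^2)}{n^2}.
\end{equation}

\paragraph{Proof of the first claim.} Since $\sigma$ is not affine, there are $y,h\in\RR$ with $D:=\sigma(y+h)+\sigma(y-h)-2\sigma(y)\ne0$. Take $W=1$ and all $A_k=0$, and choose the first layer so that $u_1=1$. For $j=1,\dots,K$ successively, set $C_{j+1}=h$ and $b_{j+1}=h\bar x_j-y$, and set $B_{j+1}=1/D$ if $j<K$. Then $u_j=1$ and $D_j=D$ for all $j$.

We have $\bar x_1=N$. For $j\ge2$, the nodes of level $j$ have at most eight neighbors, so $|\bar x_j|\le8\sup|\sigma|/|D|$. Thus all parameters are $O(n)$. The two embeddings are $O(n)$ and differ by $4D$, so an affine map with coefficients $O(n)$ sends them to $1$ and $-1$.

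\paragraph{Proof of the second claim.} We apply Lemma~\ref{lem:confine} with $\tau=1$. Its radius is $O(n^{1/10})$. For large $n$, all matrices and bias vectors therefore have operator norm at most $R=n^{1/9}$ throughout its ball. There $\|e\|\le2R^2$, and \eqref{eq:seed} gives
\[
C_\sigma R^4\|D_1\|\le\frac{CR^4(\sqrt W+R^4)}{n^2}\le\frac{Cn^{17/18}}{n^2}\le\frac1n.
\]
By \eqref{eq:rec} and \eqref{eq:chi}, $\|D_{j+1}\|\le C_\sigma\|h_{j+1}\|^2\le C_\sigma R^4\|D_j\|^2$. Hence $C_\sigma R^4\|D_K\|\le n^{-2^{K-1}}$. The head is $R^3$-Lipschitz, so
\[
|F(G)-F(H)|\le4R^3\|D_K\|\le n^{-2^{K-1}}
\]
in the ball. The lemma with $\gamma=n^{-2^{K-1}}$ completes the proof.

\paragraph{Proof of the third claim.} Let $Z=nW$ and $\Lambda=C\sqrt{\log Z}$, with $C$ large. The matrix $C_2$ is independent of $A_1$, and $C_{j+2}$ is independent of $B_{j+1}D_j$. By Gaussian tail bounds and a union bound, the following all hold at initialization with probability at least $1-1/n$.
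\begin{itemize}
\item Every $W\times W$ weight matrix has $\|\cdot\|_{\mathrm{op}}\le\Lambda$.
\item The entries of $A_1$, of $C_1$ and of the biases are at most $\Lambda$ in absolute value.
\item $\|C_2A_1\|_\infty\le\Lambda\|A_1\|/\sqrt W$, and $\|C_{j+2}B_{j+1}D_j\|_\infty\le\Lambda\|B_{j+1}D_j\|/\sqrt W$ for $1\le j<K$.
\end{itemize}
On this event $\|e\|_\infty\le2\Lambda^2$ and $\|h_{j+1}\|_\infty\le\Lambda^2\|D_j\|_\infty$. By \eqref{eq:chi} and \eqref{eq:seed}, $\|D_j(w_0)\|_\infty\le E_j$, where
\[
E_1=C\Lambda^4/n^2,\qquad E_{j+1}=C_\sigma\Lambda^4E_j^2.
\]
Since $\Lambda^8=O(n^{4/5})$, we have $C_\sigma\Lambda^4E_1\le1/n$ for large $n$. Hence $E_K\le n^{-2^{K-1}}$.

We extend this estimate to a small ball. On the unit ball around $w_0$, all weight matrices and biases have norm $Z^{O(1)}$, so all $y_j$ and $h_j$ are $Z^{O(K)}$-Lipschitz in $w$. For $\|w-w_0\|\le r\le1$, let
\[
\tau_j=\|D_j(w)-D_j(w_0)\|_\infty/E_j.
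\]
Then $\tau_1\le Z^{O(K)}r$. If $\tau_j\le1$, then \eqref{eq:rec} gives
\[
\|h_{j+1}(w)\|_\infty\le Z^{O(1)}E_j,\qquad
\|h_{j+1}(w)-h_{j+1}(w_0)\|_\infty\le Z^{O(1)}(\tau_j+r)E_j.
\]
Since $\chi$ is bounded and Lipschitz and $E_{j+1}\ge E_j^2$, equation \eqref{eq:chi} gives
\[
\tau_{j+1}\le Z^{O(1)}\tau_j+Z^{O(K)}r.
\]
So for $r=Z^{-C'K}$ with $C'$ large, all $\tau_j$ are at most $1$.

On the ball of radius $r$ around $\theta_0$ we have $\|v\|\le r$ and $\|U\|_{\mathrm{op}}\le2$. Therefore
\[
|F(G)-F(H)|\le16\,r\sqrt W E_K\le n^{-2^{K-1}}=:\gamma.
\]
Since $L(\theta_0)=1$, inequality \eqref{eq:sm} and Cauchy--Schwarz give $\|\theta_t-\theta_0\|^2\le t\,(1-L(\theta_t))\le t\gamma$ while the flow is in this ball. Hence $T\ge r^2/\gamma$. \qed

\subsection{Proof of Theorem \ref{thm:sort}}\label{app:sort}

We track the constants in the random projection argument of \citet[Theorem 4.3]{dd}. Let $0<\nu<1$. If $a$ has independent uniform entries in $[-1,1]$ and $y\ne0$ is fixed, then
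\begin{equation}\label{eq:ball}
\mathbb P\big(|a\cdot y|<\nu\|y\|_\infty\big)\le\nu.
\end{equation}
This follows by conditioning on all entries of $a$ except one at which $|y_i|$ is largest.

Consider the at most $2n$ nodes of the two graphs together. Nodes with the same WL color have the same feature. Suppose that after $k-1$ iterations, nodes of different colors have features at $\ell_\infty$ distance at least $\tau\le1$. For $k=1$ this holds vacuously with $\tau=1$. Reveal the parameters of layer $k$ in the following order. Given the earlier items, each item fails with probability $O(n^2\nu)$, directly for the first and by \eqref{eq:ball} for the others.
\begin{enumerate}
\item The padding vector $z_k$ is at distance at least $\nu$ from all features.
\item The projections by $a_{k,1}$ of the distinct features and of $z_k$ are at least $\nu^2\tau$ apart. Consequently, if two nodes have different multisets of neighbor colors, their sorted padded vectors differ by at least $\nu^2\tau$ in some entry.
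\item For any two such nodes, the inner products of these vectors with $b_{k,1}$ differ by at least $\nu^3\tau$.
\item For any two nodes with different colors after $k$ iterations, the outputs of the first row of $(A_k,B_k)$ differ by at least $\nu^4\tau$.
\end{enumerate}
The first three items also apply to the readout. So with probability $1-O(Kn^2\nu)$,
\[
\|f(G;w_0)-f(H;w_0)\|\ge\nu^{4K+3}.
\]
Take $\nu=c\eta/n^3$, so that this probability is at least $1-\eta$.

On the unit ball around $w_0$, all parameters are at most $2$ in absolute value. Sorting is $1$-Lipschitz in $\ell_\infty$. By induction over the layers, the features and their Lipschitz constants in $w$ are at most $(nW)^{O(K)}$ on this ball. Theorem~\ref{thm:upper} now applies with $\kappa\ge(nW/\eta)^{-O(K)}$. \qed

\end{document}
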